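# Self-Excited Calibration of Cooperative Manipulators in Translational and Planar Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

The relative pose of two manipulators holding a rigid object cannot be determined from their end-effector velocities if the object only translates or turns about an axis of fixed direction. This paper asks what a self-tuning cooperative controller does when it is *commanded* to perform such a motion. It turns out that the calibration error generically deflects the object in a way that exposes the error. We study minimum-norm inverse dynamics control, with known dynamics and a joint recursive least-squares estimator. All six kinematic errors and the tracking error converge to zero for almost every periodic translational, planar or SCARA command, provided that *i)* the load sharing satisfies a rank condition and *ii)* the initial errors are small. No probing signal or force measurement is used. For a small forgetting rate $\mu$ and almost every such initial estimate, the errors have exact order $e^{-\mu t/3}$, or $t^{-1/3}$ without forgetting. This is the cube root of the rate under persistent excitation. With a constant estimator gain and velocity errors bounded by a small $\delta$, the errors are ultimately $O(\sqrt\delta)$. That order cannot be improved by any estimator which keeps its estimate while it fits the measured velocities exactly.

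## 1 Introduction

Many loads carried by two manipulators, such as panels, trays and open containers, have to be kept level. The task then consists of translations, possibly with rotation about the vertical. Each new grasp changes the relative pose of the end-effectors, which must be known for the load to be shared correctly. Aghili [1], [2] showed that this pose can be estimated on-line from the two end-effector velocities and supplied to an inverse dynamics controller with minimum-norm actuation. His convergence analysis requires the angular velocity to keep changing direction, which is what these tasks forbid. This work asks whether the manipulators can calibrate themselves nevertheless, through the motion caused by their own calibration error.

The kinematic obstruction is well known in hand-eye calibration. Rotations about two non-parallel axes determine the relative pose [3]. Pure translations leave the whole displacement vector undetermined, and planar motions leave its normal component undetermined [4]. Song *et al.* [5] recently gave an exact test for the translations that can be recovered from routine motion. Grasp kinematics are also estimated from the measured motion in [6], [7]. In these observability results the motion is given data. In a self-tuning loop, however, it depends on the error being estimated.

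There are several ways of doing without an exciting command. Erhart and Hirche [8] adapt the kinematic parameters of a planar task using force measurements. The controllers of Ren and Hirche [9] and Culbertson *et al.* [10] guarantee tracking without persistent excitation, but not calibration. Other schemes extract parameters from a transient under an observability [11] or interval-excitation [12] hypothesis. One can also add a probing signal whose amplitude is tied to the error [13] or to the estimator covariance [14]. That a mistuned adaptive loop can produce its own excitation is familiar from the bursting phenomenon [15], where it does so by becoming temporarily unstable. In the closed chain the excitation has a different source. The estimator observes a velocity through the error matrix, while the object receives a wrench through the *transpose* of that matrix. By virtual work, a nonzero error wrench accelerates the object in a direction that the estimator sees.

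This paper turns that observation into a convergence theory for the control law of [1]. An explicit test for *self-exciting* periodic commands is derived. Under a rank condition on the load sharing, almost every translational, planar and SCARA command passes it. For these commands and small initial errors, we prove complete calibration, a sharp cube-root convergence law for slow forgetting, and a sharp square-root noise law for constant estimator gain. For almost every translational or SCARA command, convergence also holds for large initial errors if the motion stays bounded and the limiting estimate satisfies a nonsingularity condition.

As in [1], the object is rigid and the dynamics are known. The analysis is in continuous time with scalar feedback gains. It uses an estimator that fits orientation and displacement jointly, and no convergence claim is made for the cascaded estimator of [1], which ignores linear velocities when estimating orientation.

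## 2 Adaptive Cooperation Control with Non-Exciting Commands

### 2.1 On-line Joint Parameter Estimation

Two six-joint manipulators rigidly grasp a common object. Let $g\in SE(3)$ be the pose of the first tool frame. Let $\xi=(v,\omega)$ and $\xi_2$ be the twists of the two end-effectors, each expressed in its own tool frame. They are obtained from joint measurements and satisfy

$$
\xi_2=T\xi,\qquad T=\begin{bmatrix}A&-A[\rho\times]\\0&A\end{bmatrix}. \tag{1}
$$

The rotation $A$ and the position $\rho$ of the second grasp in the first tool frame are unknown. The cross product of twists is

$$
\xi\times x=[\xi\times]x,\qquad [\xi\times]=\begin{bmatrix}[\omega\times]&[v\times]\\0&[\omega\times]\end{bmatrix}.
$$

If twists are written as dual vectors $\omega+\iota v$ with $\iota^2=0$, this is the ordinary cross product, and twist transformations are the proper orthogonal dual matrices.

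Equation (1) becomes linear in Cayley parameters, a device used for the rotation in [3]. Put

$$
D(\beta)=I-\tfrac12[\beta\times],\qquad \operatorname{cay}(\beta)=2D(\beta)^{-1}-I,\qquad \beta\in\mathbb R^6 .
$$

This parametrizes all twist transformations whose rotation is not a half-turn [16]. Given an initial estimate $T_0$ whose orientation error is not a half-turn, write $T=T_0\operatorname{cay}(\beta)$ and $\hat T=T_0\operatorname{cay}(\hat\beta)$. With $\zeta=T_0^{-1}\xi_2$ and $W=-\frac12[(\zeta+\xi)\times]$, equation (1) reads $\zeta-\xi=W\beta$. The recursive least-squares estimator with forgetting rate $\mu\ge0$ is

$$
\dot{\hat\beta}=PW^Tr,\qquad r=\zeta-\xi-W\hat\beta,\qquad \dot P=\mu P-PW^TWP, \tag{2}
$$

where $\hat\beta(0)=0$ and $P(0)=p_0I$ with $p_0>0$. Since $r=D(\hat\beta)T_0^{-1}(\xi_2-\hat T\xi)$, the residual is that of the joint least-squares problem posed in [1], up to an invertible weight.

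Denote $D=D(\beta)$, $\tilde\beta=\beta-\hat\beta$ and $\tilde T=T-\hat T$. The *calibration error* is $s=D\tilde\beta$. We have

$$
\tfrac12(\zeta+\xi)=D^{-1}\xi,\qquad \operatorname{cay}(\beta)-\operatorname{cay}(\hat\beta)=D(\hat\beta)^{-1}[\tilde\beta\times]D^{-1}.
$$

The identity $Dx\times Dx'=\operatorname{cof}(D)(x\times x')$ holds over the dual numbers. With the constant matrix $U=\operatorname{cof}(D)^{-1}$, it gives

$$
r=U(s\times\xi),\qquad \tilde T=T_0D(\hat\beta)^{-1}U[s\times]. \tag{3}
$$

Define $H(t)$ by $Hx=U(x\times\xi)$, so that $W=HD$, and let

$$
w(t)=1+\int_0^te^{\mu t'}dt'.
$$

By (2), the derivative of $e^{\mu t}P^{-1}$ is $\dot wW^TW$, and $e^{\mu t}P^{-1}\tilde\beta$ is constant. Hence

$$
R(t)s(t)=\chi,\qquad R=\frac{D^{-T}D^{-1}}{p_0}+\int_0^tH^TH\,dw,\qquad \chi=\frac{D^{-T}\beta}{p_0}. \tag{4}
$$

Notice that $D^TRD\ge I/p_0$, that $R^{-1}$ is nonincreasing, and that the derivative of $\chi^TR^{-1}\chi$ is $-\dot w|r|^2$. Therefore, along any motion defined for all $t\ge0$,

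$$
|\tilde\beta(t)|\le|\beta|,\qquad s(t)\ \text{has a limit } s_\infty,\qquad s\times\xi\in L^2(0,\infty). \tag{5}
$$

### 2.2 Coordination Control and Self-Excitation

Let $\mathcal W\subset SE(3)$ be an open workspace on which each manipulator follows one nonsingular branch of its inverse kinematics. Counting the object as part of the first manipulator, the dynamics are

$$
\bar M\dot\xi+\bar h=u_1+T^Tu_2,\qquad \bar M=M_1+T^TM_2T,\qquad \bar h=h_1+T^Th_2. \tag{6}
$$

The inertias $M_i(g)>0$ and the Coriolis, centrifugal and gravity terms $h_i(g,\xi)$ are real analytic, and $h_i$ is even in $\xi$. Each manipulator computes them from its own joint measurements.

The command $g_d(t)\in\mathcal W$ is smooth with period $\tau$, and its twist is $\xi_d$. Put $e=\log(g_d^{-1}g)\in\mathbb R^6$ and $z=(e,\dot e)$. With $\operatorname{Ad}$ denoting the twist transformation of a pose,

$$
\xi=\operatorname{Ad}(g^{-1}g_d)\xi_d+L(e)\dot e=\xi_d+\dot e+\xi_d\times e+O(|z|^2), \tag{7}
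$$

where $L$ is invertible and $L(0)=I$. Fix gains $k_p,k_d>0$, and let $a$ be the value of $\dot\xi$ that would give $\ddot e=-k_d\dot e-k_pe$. The minimum-norm control law of [1] is

$$
u_1=(I+\hat T^T\hat T)^{-1}(\hat Ma+\hat h),\qquad u_2=\hat Tu_1, \tag{8}
$$

where $\hat M,\hat h$ are $\bar M,\bar h$ evaluated at $\hat T$. Substituting (8) into (6) yields

$$
\bar M(\dot\xi-a)=\bar ML(e)(\ddot e+k_d\dot e+k_pe)=\tilde T^T\hat f-T^TM_2\tilde Ta . \tag{9}
$$

Here $\hat f=u_2-h_2-M_2\hat Ta$ is the predicted wrench at the second grasp. Let $F(g,\xi,a)$ be the value of $T^T\hat f$ at $\hat T=T$. It is affine in $a$ and even in $\xi$.

In the following, the positive constants $c,C$ and those in $O(\cdot)$ depend only on the mechanical system, the command, the gains and $p_0$. Suppose that

$$
\varepsilon=|\beta|+|z(0)|
$$

is small. Near the command, the right-hand side of (9) is $O(|s|)=O(\varepsilon)$. Thus the solution exists for all time and $|z|\le C\varepsilon$. By (3), $\tilde T=T(I+O(\varepsilon))[s\times]$, so

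$$
\ddot e+k_d\dot e+k_pe=B(t)s+O(\varepsilon|s|),\qquad Bs=\bar M^{-1}\big([s\times]^TF-T^TM_2T(s\times\dot\xi_d)\big), \tag{10}
$$

with the coefficients evaluated on the command.

Let $E(t)$ be the periodic solution of $\ddot E+k_d\dot E+k_pE=B$. Put $Z=\dot E+[\xi_d\times]E$ and $y=z-(Es,\dot Es)$. Then (7) and (10) give

$$
\dot y=Gy+O(|\dot s|+\varepsilon|s|),\qquad \xi=\xi_d+Zs+O(|y|+\varepsilon|s|), \tag{11}
$$

where $G=\begin{bmatrix}0&I\\-k_pI&-k_dI\end{bmatrix}$ is Hurwitz. In other words, $Zs$ is, to first order, the steady deflection of the twist caused by a constant error $s$.

The errors that the commanded motion cannot reveal form the subspace

$$
\mathcal N=\{s:\ s\times\xi_d(t)=0\ \text{for all } t\}.
$$

Write $x=x_\perp+x_N$ for the orthogonal decomposition with $x_N\in\mathcal N$. A pair $(n,s)$ of nonzero vectors in $\mathcal N$ is called *hidden* if

$$
b\times\xi_d+n\times Zs\equiv0\quad\text{for some constant } b\in\mathbb R^6. \tag{12}
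$$

This says that the deflection caused by $s$ does not distinguish $n$ from an error in the other parameters. The command is called **self-exciting** if no pair is hidden.

**Proposition 1.** *The pair $(n,s)$ is hidden if and only if, for some constants $b,b'\in\mathbb R^6$, the following identity holds along the command:*

$$
[n\times]\bar M^{-1}[s\times]^TF=\Big(\frac{d^2}{dt^2}+k_d\frac d{dt}+k_p\Big)\big(b+\operatorname{Ad}(g_d^{-1})b'\big). \tag{13}
$$

*Proof:* Let $\gamma=n\times Es$. Since $n\times\xi_d=0$, the Jacobi identity gives $n\times Zs=\dot\gamma+\xi_d\times\gamma$. Thus (12) says that $q=\gamma-b$ solves $\dot q=-\xi_d\times q$, that is, $\gamma=b+\operatorname{Ad}(g_d^{-1})b'$. The differential operator in (13) is injective on periodic functions, and it maps $\gamma$ to $n\times Bs$. This is the left-hand side of (13), because $s\times\dot\xi_d=0$. ∎

For a back-and-forth command, $g_d(-t)=g_d(t)$, the odd part of (13) forces $\operatorname{Ad}(g_d^{-1})b'$ to be constant. A pair is then hidden exactly when the left-hand side of (13) is constant, whatever the gains. In particular, a command to stand still is never self-exciting.

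Now fix a unit vector $\omega_0$ and consider three classes of commands, defined by the space $\mathfrak h$ of admissible twists.

| Class | $\mathfrak h$ | $\mathcal N$ when $\xi_d$ spans $\mathfrak h$ |
|---|---|---|
| translational | $\omega=0$ | all $(v,0)$ |
| planar | $v\perp\omega_0,\ \omega\parallel\omega_0$ | multiples of $(\omega_0,0)$ |
| SCARA | $\omega\parallel\omega_0$ | multiples of $(\omega_0,0)$ |

Such a command stays in a coset of the subgroup generated by $\mathfrak h$. Fix a connected open subset $\mathcal U\subset\mathcal W$ of this coset. Its coordinates are the tool position and, in the last two classes, the angle about $\omega_0$.

The words *almost every command* are used in the sense of prevalence [17]. Add trigonometric polynomials of period $\tau$ and degree at most 25 to the coordinates of any given command. The property in question must hold for Lebesgue-almost all coefficients for which the result stays in $\mathcal U$.

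Let $\Phi(g,\hat T)$ be the $3\times3$ derivative of the force part of $\hat f$ with respect to the linear part of $a$. It is invertible when the second grasp takes a share of the force for every linear acceleration.

**Proposition 2.** *In each of the three classes, if $\Phi(g,T)$ is invertible at one point of $\mathcal U$, then almost every command is self-exciting.*

The proof is given in Appendix A. The hypothesis is mild. Suppose the center of mass $\rho_o$ of the object, in the first tool frame, satisfies $\rho^T\rho_o\ge0$. The matrix $\Phi$ is affine in the mass of the object. Its leading coefficient maps $\Delta\in\mathbb R^3$ to the force part of $u_2=Tu_1$, where $u_1+T^Tu_2=(\Delta,\rho_o\times\Delta)$. If this force vanishes and $\vartheta$ is the moment part of $u_1$, then $\Delta=\rho\times\vartheta$ and $\rho_o\times\Delta=2\vartheta$. Hence $(2+\rho^T\rho_o)\Delta=0$, so $\Delta=0$. At any given pose, the hypothesis therefore fails for at most three values of the mass.

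### 2.3 Convergence of the Estimator/Controller System

Let $\|\cdot\|_\tau$ be the $L^2$ norm over one period, and assume a self-exciting command. The distance from $n\times Zs$ to the finite-dimensional space $\{b\times\xi_d\}$ is positive for unit $n,s\in\mathcal N$. By compactness and homogeneity it is at least $c|n||s|$ for all $n,s\in\mathcal N$. Also $\|x_\perp\times\xi_d\|_\tau\ge c|x_\perp|$. These two facts and the triangle inequality give

$$
\|x_\perp\times\xi_d+x_N\times Zs\|_\tau\ge c\big(|x_\perp|+|x_N||s|\big),\qquad x\in\mathbb R^6,\ s\in\mathcal N. \tag{14}
$$

In particular, $\|Zs\|_\tau\ge c|s|$ on $\mathcal N$. For any $s\in\mathbb R^6$ we have $s\times(\xi_d+Zs)=s_\perp\times\xi_d+s_N\times Zs_N+O(|s||s_\perp|)$. Consequently,

$$
\|s\times(\xi_d+Zs)\|_\tau\ge c|s|^2\qquad\text{for all small } s. \tag{15}
$$

Persistent excitation would give $c|s|$ on the right. The quadratic bound takes its place in the analysis.

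**Proposition 3.** *For a self-exciting command there is $\varepsilon_0>0$ such that, if $\varepsilon\le\varepsilon_0$, then $\hat T\to T$ and $z\to0$ for every $\mu\ge0$.*

*Proof:* By (5), $s\to s_\infty$. Equations (7) and (10) then give $\xi=\xi_d+Zs_\infty+O(\varepsilon|s_\infty|)+o(1)$. Since $s\times\xi\in L^2$, its norm over $[k\tau,(k+1)\tau]$ tends to zero. Hence

$$
c|s_\infty|^2\le\|s_\infty\times(\xi_d+Zs_\infty)\|_\tau\le C\varepsilon|s_\infty|^2 .
$$

For small $\varepsilon$ this forces $s_\infty=0$, and (10) gives $z\to0$. ∎

The excitation fades with the error. Along $\mathcal N$, equation (4) suggests $dR/dw\approx s^2\approx\chi^2/R^2$, so that $R$ should grow like $w^{1/3}$. The next proposition confirms this. Put $\nu=|\chi_N|$. Since $\beta\mapsto\chi$ is a diffeomorphism near zero, $\nu\ne0$ for almost every small $\beta$ when $\mathcal N\ne\{0\}$.

**Proposition 4.** *Let the command be self-exciting with $\mathcal N\ne\{0\}$, and let $\varepsilon+\mu$ be sufficiently small. Then for all $t\ge0$*

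$$
|s|+|z|\le C\Big(\frac{\nu}{(1+\nu^2w)^{1/3}}+\frac{\varepsilon}{w^{3/4}}\Big). \tag{16}
$$

*If $\nu\ne0$, then for all sufficiently large $t$*

$$
|s_N(t)|\asymp\max_{[t,t+\tau]}|z|\asymp\Big(\frac{\nu}{w(t)}\Big)^{1/3},\qquad |s_\perp(t)|\le C\Big(\frac{\nu}{w(t)}\Big)^{2/3}, \tag{17}
$$

*where $\asymp$ means that the ratio lies between $c$ and $C$.*

The proof is given in Appendix B. The errors thus have order $e^{-\mu t/3}$ for $\mu>0$ and $t^{-1/3}$ for $\mu=0$. Under persistent excitation, (4) gives order $1/w$ instead.

Since $R$ grows like $w^{1/3}$ along $\mathcal N$, the gain $P$ is unbounded when $\mu>0$. For noisy measurements we therefore keep it constant.

**Proposition 5.** *Let the command be self-exciting.*

*(a) Replace $P$ in (2) by $p_0I$. Suppose the twists supplied to the estimator have measurable errors of norm at most $\delta$, and a measurable disturbance wrench of norm at most $\sqrt\delta$ acts in (6). If $\varepsilon$ and $\delta$ are sufficiently small, then for all $t\ge0$*

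$$
|s|+|z|\le C\Big(\frac{\varepsilon}{\sqrt{1+\varepsilon^2t}}+\sqrt\delta\Big). \tag{18}
$$

*(b) Let $\mathcal N\ne\{0\}$, and use (8) with any estimator that keeps its initial estimate as long as this fits the measured twists exactly. For each small $\delta$ there are initial conditions with $\varepsilon\le C\sqrt\delta$, and measurement errors bounded by $\delta$, for which $|s|\ge c\sqrt\delta$ at all times and $\limsup|z|\ge c\sqrt\delta$.*

*Proof:* Part (a) is proved in Appendix C. For (b), take $z(0)=0$ and $\beta\in\mathcal N$, and run (8) with $\hat T\equiv T_0$. Then $s=D\beta=\beta$ and $|z|\le C|\beta|$. By (3),

$$
|\tilde T\xi|\le C|\beta\times(\xi-\xi_d)|\le C|\beta|^2 .
$$

Choose $|\beta|$ so that the last bound equals $\delta$, and add the error $-\tilde T\xi$ to the measurement of $\xi_2$. The measurements then fit $T_0$ exactly, so the estimator does remain at $T_0$. By (11), $\xi-\xi_d=Z\beta+O(|\beta|^2)$ for large $t$. Since $\|Z\beta\|_\tau\ge c|\beta|$, the claim follows from (7). ∎

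Part (b) applies to (2) and to the cascaded estimator of [1]. It does not apply to estimators driven by the tracking error or by the dynamic model.

The radius $\varepsilon_0$ in Proposition 3 depends on the command, so it is useful to have a statement without it. Call an estimate $\hat T$ *regular* if $I+T^T\hat T$ is invertible and $\Phi(g,\hat T)$ has rank at least two throughout $\mathcal W$. This condition does not involve the command.

**Proposition 6.** *For almost every translational or SCARA command, the following holds for all $\mu\ge0$ and all initial conditions. Suppose that $(g,\xi)$ stays in a compact subset of $\mathcal W\times\mathbb R^6$, that the rotation angle of $e$ stays bounded away from $\pi$, and that the limit of $\hat T$ is regular. Then $\hat T\to T$ and $z\to0$.*

*Proof:* Let $\hat T$ and $s$ denote the limits, and suppose $s\ne0$. A subsequence of the motions $(g,\xi)(\cdot+k\tau)$ converges on $[0,\tau]$ to a solution of the loop with the constant estimate $\hat T$. By (5), this solution satisfies $\tilde T\xi\equiv0$. In that loop,

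$$
S=\frac{\partial\dot\xi}{\partial a}=\bar M^{-1}(I+T^T\hat T)(I+\hat T^T\hat T)^{-1}\hat M
$$

is invertible.

We claim that $\tilde TSx\ne0$ for some translational twist $x$. Otherwise $\ker\tilde T=\ker[s\times]$ has dimension at least three. If the angular part of $s$ were nonzero, $[s\times]$ would have rank at least four. Hence $s$ is translational, and $\tilde Tx=0$ for every translational $x$. Differentiating (9) with respect to $a$ gives

$$
\bar M(Sx-x)=\tilde T^T(\partial\hat f/\partial a)x .
$$

The inner product with $Sx-x\in\ker\tilde T$ shows that both sides vanish. By (3), the range of $\tilde T$ is a plane of translational twists, since the factors preceding $[s\times]$ are invertible and block upper triangular. The range of $\Phi$ is orthogonal to this plane, which contradicts regularity.

Now let $\lambda=(\hat T,g(0),\xi(0))$, which ranges over a manifold of dimension 18, and let $j=(g_d,\xi_d,\dots,\xi_d^{(19)})(0)$. For $1\le i\le19$, the $i$th derivative of $\tilde T\xi$ at $t=0$ equals

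$$
\tilde TS\operatorname{Ad}(g^{-1}g_d)\,\xi_d^{(i)}
$$

plus a smooth function of $\lambda$ and the lower derivatives of the command. The matrix $\operatorname{Ad}$ maps the translational twists onto themselves, and $\mathfrak h$ contains them. By the claim, some row of $\tilde TS\operatorname{Ad}(g^{-1}g_d)$ is nonzero on $\mathfrak h$.

The corresponding components of the 19 derivatives all vanish, and their differentials are independent by triangularity. Thus $(\lambda,j)$ lies on one of six fixed manifolds of codimension 19, whose projections to $j$ have measure zero. By Hermite interpolation, as in Appendix A, almost every command avoids these projections. For such a command $s_\infty=0$, and (9) gives $z\to0$. ∎

The local results can be collected as follows. Suppose that

1. the command is periodic and translational, planar or SCARA, and lies outside the null set of Proposition 2;
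2. $\Phi(g,T)$ is invertible at one point of $\mathcal U$;
3. the initial calibration and tracking errors are sufficiently small.

Then all six kinematic parameters are identified, the tracking error vanishes, and the actuation tends to its minimum-norm value.

## 3 Conclusions

Self-tuning control of two cooperative manipulators was analyzed for commands whose exact execution would leave their relative pose unobservable. The wrench caused by a calibration error and the velocity residual that detects it are related by transposition. Under a rank condition on the load sharing, this gives local convergence for almost every periodic translational, planar and SCARA command, without probing or force sensing. The cost of relying on this excitation was determined up to constants: *i)* with slow forgetting, the least-squares convergence rate is replaced by its cube root, and *ii)* with constant gain, the worst-case error is the square root of the noise level. The rate for fast forgetting, the behavior of the cascaded estimator, and boundedness for large initial errors are not settled here.

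## Appendix A

*Proof of Proposition 2.* For almost every command the twists span $\mathfrak h$, so $\mathcal N$ is as in the table. Let $\lambda=(n,s,b,b')$ with unit vectors $n=(n_v,0)$ and $s=(s_v,0)$ in $\mathcal N$. These parameters form a manifold of dimension at most 16. With $q=\operatorname{Ad}(g^{-1})b'$, identity (13) says that

$$
\Psi_\lambda(g,\xi,a)=[n\times]\bar M^{-1}[s\times]^TF+a\times q-\xi\times(\xi\times q)+k_d\,\xi\times q-k_p(b+q)
$$

vanishes at $(g_d,\xi_d,\dot\xi_d)(t)$ for all $t$. This function is analytic on the connected manifold $\mathcal J=\mathcal U\times\mathfrak h\times\mathfrak h$.

First, $\Psi_\lambda$ is never identically zero. If it were, its odd part in $\xi$ would give $\xi\times q=0$ for all $\xi\in\mathfrak h$, and hence also $a\times q=0$. Differentiating with respect to $a$, at a pose where $\Phi$ is invertible, would then give

$$
n_v\times J(s_v\times f)=0,\qquad f=A^T\Phi\Delta,\qquad\text{for all }(\Delta,0)\in\mathfrak h,
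$$

where $J>0$ is the lower right block of $\bar M^{-1}$.

In the translational class this means $[n_v\times]J[s_v\times]=0$. That is impossible, since both outer $3\times3$ factors have rank two. In the other classes $n_v=\pm s_v$, and the inner product with $f$ gives $(s_v\times f)^TJ(s_v\times f)=0$. All the vectors $f$ would be parallel to $s_v$, although they fill at least a plane.

Next we count dimensions, following Sontag [18]. Suppose $\Psi_\lambda(j_i)=0$ at points $j_1,\dots,j_{17}\in\mathcal J$. A nonzero analytic function vanishes to finite order. Hence for each $i$, some partial derivative $\phi_i$, possibly of order zero, of a component of $\Psi$ in a chart of $\mathcal J$ satisfies

$$
\phi_i(\lambda,j_i)=0,\qquad \nabla_j\phi_i(\lambda,j_i)\ne0 .
$$

There are countably many choices of the $\phi_i$. For each choice, these conditions define a manifold of codimension 17 in the variables $(\lambda,j_1,\dots,j_{17})$. Its projection to $\mathcal J^{17}$ has measure zero because $\lambda$ has at most 16 dimensions.

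Finally, fix 17 distinct instants in a period. A nonzero trigonometric polynomial of degree at most 25 has at most 50 zeros per period, counted with multiplicity. Its value and first two derivatives at these instants can therefore be prescribed freely, as can its derivatives up to order 20 at one instant. The preimage of a null set under a surjective affine map is null, which completes the proof. ∎

## Appendix B

*Proof of Proposition 4.* Assume $\varepsilon>0$, and put

$$
\eta=\varepsilon+\mu,\qquad m_*=(1+\nu^2w)^{1/3},\qquad \ell=\frac\nu{m_*}+\frac{\varepsilon}{w^{3/4}},\qquad \psi=\eta\ell+\frac\varepsilon w .
$$

We have $\nu,\ell\le C\varepsilon$ and $\dot w=1+\mu(w-1)\le w$. The functions $\ell$ and $\psi$ are nonincreasing, while $w^{3/4}\ell$ and $w\psi$ are nondecreasing. Using $dm_*/dw=\nu^2/(3m_*^2)$ and $\dot w\nu^2/m_*^3\le\nu^2+\mu$, one obtains

$$
\int_0^t\ell\,dw\le4w\ell,\qquad \int_0^t\ell^2dw\le Cm_*,\qquad \int_0^t\psi^2dw\le C\eta^2m_*,\qquad \dot w\ell^2\le C\eta m_* . \tag{19}
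$$

Let $\|e^{Gt}\|\le Ce^{-\sigma t}$, and take $\mu\le\sigma/4$. For $t'\le t$,

$$
w(t)\le w(t')\big(1+(t-t')e^{\mu(t-t')}\big)\le Cw(t')e^{\sigma(t-t')/2}.
$$

Variation of constants therefore shows that, when $\phi\ge0$ and $w\phi$ is nondecreasing,

$$
|\dot x-Gx|\le\phi\quad\Longrightarrow\quad|x|\le C\big(|x(0)|/w+\phi\big). \tag{20}
$$

We use a continuation argument. Assume that on an interval $[0,t_*]$

$$
x^TRx\ge\kappa\big(w|x_\perp|^2+m_*|x_N|^2\big)\qquad\text{for all } x. \tag{21}
$$

Constants $K$ may depend on $\kappa$, whereas $c$ and $C$ do not. None depends on $t_*$. We show that, if $\eta$ is small in terms of $\kappa$, then (21) holds with a constant independent of $\kappa$.

*Step 1: size of the errors.* Let $\Theta=\max_{[0,t_*]}|s|/\ell$. By (10) and (20), $|z|\le C(1+\Theta)\ell$. Since $|Hx|\le C(|x_\perp|+|z||x_N|)$ and $R(0)=I/p_0+O(\varepsilon)$, equations (4) and (19) give $\|R_{N\perp}\|\le C(1+\Theta)w\ell$.

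By (21), the matrices $(R^{-1})_{\perp\perp}$ and $(R_{\perp\perp})^{-1}$ have norm at most $K/w$, and $(R^{-1})_{NN}$ has norm at most $K/m_*$. The identity

$$
(R^{-1})_{N\perp}=-(R^{-1})_{NN}R_{N\perp}(R_{\perp\perp})^{-1}
$$

bounds the remaining block by $K(1+\Theta)\ell/m_*$. Now $s=R^{-1}\chi$ gives $\Theta\le K+K\varepsilon(1+\Theta)$, so $\Theta\le K$. Therefore

$$
|s|+|z|\le K\ell,\qquad \|R_{N\perp}\|\le Kw\ell,\qquad |s_\perp|+|Hs|\le K(\varepsilon/w+\ell^2). \tag{22}
$$

*Step 2: slow variation.* The block bounds give $\|R^{-1}H^T\|\le K(1/w+\ell/m_*)$. Since $\dot s=-\dot wR^{-1}H^THs$, it follows from (19) and (22) that

$$
|\dot s|\le K\dot w\Big(\frac1w+\frac\ell{m_*}\Big)\Big(\frac\varepsilon w+\ell^2\Big)\le K\psi .
$$

By (11) and (20), $|y|\le K\psi$. Also $|s_\perp|\le K\psi$. Hence

$$
|\xi-\xi_d-Zs_N|\le K\psi . \tag{23}
$$

*Step 3: accumulated information.* Put $m=1+\int_0^t|s_N|^2dw$. On an interval $\mathcal I\subset[0,t_*]$ of length $\tau$, the functions $\dot w$ and $\psi$ vary by bounded factors. Let $s^*$ be a value of $s_N$ of largest norm on $\mathcal I$. Step 2 gives, on $\mathcal I$,

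$$
|x\times\xi-x_\perp\times\xi_d-x_N\times Zs^*|\le C\varepsilon|x_\perp|+K\psi|x_N| .
$$

Combining this with (14), we get

$$
\int_{\mathcal I}|Hx|^2dw\ge c\int_{\mathcal I}\big(|x_\perp|^2+|s_N|^2|x_N|^2\big)dw-K|x_N|^2\int_{\mathcal I}\psi^2dw .
$$

For $t\ge\tau$, cover $[0,t]$ by such subintervals, with almost every point covered at most twice. Summing, and using $R(0)\ge cI$ and (19), yields

$$
x^TRx\ge c\big(w|x_\perp|^2+m|x_N|^2\big)-K\eta^2m_*|x_N|^2 .
$$

For $t<\tau$ this follows from $R\ge R(0)$.

In the other direction, (19) and (23) give $\|R_{NN}\|\le Cm+K\eta^2m_*$. Since $\|R_{NN}\|\ge\kappa m_*$, we have $m_*\le Km$ for small $\eta$. Both remainder terms can then be absorbed, leaving

$$
x^TRx\ge c\big(w|x_\perp|^2+m|x_N|^2\big),\qquad \|R_{NN}\|\le Cm . \tag{24}
$$

*Step 4: growth of $m$.* Eliminating $s_\perp$ from $Rs=\chi$ gives

$$
\big(R_{NN}-R_{N\perp}(R_{\perp\perp})^{-1}R_{\perp N}\big)s_N=\chi_N-R_{N\perp}(R_{\perp\perp})^{-1}\chi_\perp .
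$$

The matrix on the left lies between $0$ and $R_{NN}$. By (22) and (24), $\nu\le Cm|s_N|+K\varepsilon\ell$. Since $\ell\le\nu+\varepsilon w^{-3/4}$, this implies

$$
\nu\le Cm|s_N|+K\varepsilon^2w^{-3/4}. \tag{25}
$$

Square (25) and integrate with respect to $w$, using $d(m^3)/dw=3m^2|s_N|^2$. The result is $\nu^2(w-1)\le Cm^3+K\varepsilon^4$. Since $m\ge1$, we obtain $m_*\le Cm$ for small $\varepsilon$.

By (24), inequality (21) now holds with a constant $c_1$ independent of $\kappa$. Choose $\kappa<c_1$ small enough that (21) holds at $t=0$, and then take $\eta$ small. Continuity extends (21) to all $t\ge0$, and the constants $K$ become ordinary constants.

The bounds (22) prove (16) and the upper bounds in (17). They also give $m\le Cm_*$, by (19). If $\nu\ne0$, then (25) gives $|s_N|\ge c\nu/m_*$ for large $t$, while $\psi\le3\eta\nu/m_*$. By Step 2 and (14), the $L^2$ norm of $\xi-\xi_d$ on $[t,t+\tau]$ is at least $c|s_N(t)|-C\psi(t)$. For small $\eta$, the lower bound on $z$ follows from (7). Since $\nu/m_*\sim(\nu/w)^{1/3}$, the proof is complete. ∎

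## Appendix C

*Proof of Proposition 5(a).* Fix a small $\varepsilon_1$, take $\varepsilon+\sqrt\delta$ much smaller, and work up to the first time at which $|\tilde\beta|$ or $|z|$ reaches $\varepsilon_1$. Until then, (10) and (11) hold with $\varepsilon_1$ in place of $\varepsilon$ and with an additional forcing term $O(\sqrt\delta)$ in the differential equations.

With $W$ and $r$ computed from the measurements, $r=W\tilde\beta+O(\delta)=U(s\times\xi)+O(\delta)$. Hence

$$
\frac d{dt}|\tilde\beta|^2=-2p_0(W\tilde\beta)^Tr\le-p_0|r|^2+C\delta^2,\qquad |\dot s|\le C|r| . \tag{26}
$$

Let the subscript $k$ denote values at $t=k\tau$. Let $d_k\le C\varepsilon_1$ be the $L^2$ norm of $r$ on $[k\tau,(k+1)\tau]$, and put $\phi_k=d_k+\varepsilon_1|s_k|+\sqrt\delta$. Choose a norm $|\cdot|_*$ in which $e^{G\tau}$ has norm $\alpha<1$. On this period, (11) and (26) give

$$
|s-s_k|\le Cd_k,\qquad |y|\le C(|y_k|+\phi_k),\qquad |y_{k+1}|_*\le\alpha|y_k|_*+C\phi_k .
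$$

Applying (15) to $s_k$ and using the expansion of $\xi$ in (11), we find

$$
c|s_k|^2\le C(d_k+\delta)+C|s_k|(|y_k|+\phi_k).
$$

For small $\varepsilon_1$, Young's inequality then gives

$$
|s_k|^4\le C(d_k^2+|y_k|^4+\delta^2). \tag{27}
$$

By convexity,

$$
|y_{k+1}|_*^4\le\alpha|y_k|_*^4+C(\varepsilon_1^2d_k^2+\varepsilon_1^4|s_k|^4+\delta^2).
$$

Consider $V_k=|\tilde\beta_k|^2+|y_k|_*^4$. For small $\varepsilon_1$, the last inequality together with (26) and (27) yields

$$
V_{k+1}-V_k\le-c(d_k^2+|y_k|^4)+C\delta^2\le-cV_k^2+C\delta^2 .
$$

While $V_k$ exceeds a suitable multiple of $\delta$, its reciprocal increases by at least $c/2$ per period. Below that level, $V_k$ can increase by at most $C\delta^2$ in one period. Since $V_0\le C\varepsilon^2$, it follows that

$$
V_k\le C\Big(\frac{\varepsilon^2}{1+\varepsilon^2k}+\delta\Big).
$$

Between the sampling instants, (26) gives $|\tilde\beta|^2\le V_k+C\delta^2$. This proves (18) for $s$. The bound for $z$ follows from (10) and (20) with $w=1+t$. Since $\varepsilon+\sqrt\delta$ is much smaller than $\varepsilon_1$, the stopping time is never reached. ∎
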